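# The Price of Exact Likelihoods for Free-form Injective Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Injective flows learn a manifold together with a density on it. Existing versions restrict the networks, pay for a determinant whose cost grows with the latent dimension $d$, or train on a surrogate that is not a likelihood. We determine the cost of avoiding all three. From any continuously differentiable encoder and decoder we build a normalizing flow on zero-padded, noise-inflated data whose exact log-determinant is a Hutchinson trace estimate. Suppose the encoder is a left inverse of the decoder and the product of their Lipschitz constants is at most $\kappa$. Then, in the small-noise limit, $O(\kappa/\varepsilon)$ network passes bring the expected log-likelihood within $\varepsilon$ nats per latent dimension of the on-manifold value, in every dimension. We prove a matching lower bound for small $\varepsilon$, $d\gtrsim\kappa^2/\varepsilon$ and data dimension at least $2d$. It covers every architecture that calls the networks as black boxes and is normalized for every choice of them, including variational and annealed importance sampling bounds. If the encoder Jacobian is the pseudoinverse of the decoder Jacobian on the manifold, $O(\sqrt\kappa/\varepsilon)$ passes suffice.

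## 1 Introduction

A normalized likelihood is a training objective that a model cannot cheat. Whatever its weights, the expected loss is at least the entropy of the data. Normalizing flows secure this property through layers with simple Jacobian determinants. When the data lie on a low-dimensional manifold, the determinant becomes a Gram determinant, which in general does not factor over layers (Brehmer & Cranmer, 2020).

Sorrenson et al. (2024) point out that no known architecture combines arbitrary manifolds with a cheap exact likelihood. Their free-form injective flow (FIF) therefore uses an unconstrained autoencoder and replaces the determinant by a stop-gradient surrogate. The surrogate is fast, but it is justified only near optimal reconstruction and does not define a normalized density. They also show that the likelihood of projected data can diverge through curvature, and they leave the analysis of their remedy open.

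This raises a quantitative question. How many passes through unconstrained networks does a normalized likelihood need in order to lose at most $\varepsilon$ nats per latent dimension? We answer it up to a constant factor, in the small-noise limit and for large latent dimension. Our contributions are:

- We construct an exactly invertible flow with an exact density around arbitrary $C^1$ networks. For consistent pairs with condition number $\kappa$, it loses at most $\varepsilon d$ nats using $O(\kappa/\varepsilon)$ passes (Section 4).
- We prove that every normalized black-box architecture with $n\ge\kappa$ passes loses $\Omega(\kappa d/n)$ nats on some linear decoder, provided $d\gtrsim\kappa n$ and the data dimension is at least $2d$ (Section 5.1).
- We quantify the pseudoinverse assumption behind FIF. It lowers the cost to $O(\sqrt\kappa/\varepsilon)$, while a loss of $\Omega(d/n)$ remains unavoidable for $n\lesssim d$ (Section 5.2).

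## 2 Related work

**Determinants across dimensions.** Conformal embeddings have cheap determinants but restrict the manifold (Ross & Cresswell, 2021). Rectangular flows estimate the gradient of the determinant by conjugate gradients (Caterini et al., 2021). FIF substitutes the encoder Jacobian for this solve. Draxler et al. (2024) analyze the full-dimensional version under invertibility assumptions.

**Autoencoders as flows.** Adding noise gives manifold data an ambient density (Horvat & Pfister, 2021). An encoder and a decoder can then act as two couplings on a padded space (Huang et al., 2020; Silvestri et al., 2023), and we take this outer structure from those works. A tight likelihood also needs the full posterior covariance of the latent variable. Park et al. (2019) form it explicitly, and Sorrenson et al. (2025) connect it to FIF. We realize it implicitly, with a known determinant.

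**Stochastic determinants.** We use trace probes (Hutchinson, 1989) and Chebyshev expansions with random degree (Han et al., 2015, 2018). Splitting a normalizing constant into many small factors is the idea of annealed importance sampling (Neal, 2001; Zhang et al., 2021) and of determinant splitting in lattice field theory (Hasenbusch, 2001; Clark & Kennedy, 2007). Draxler et al. (2022) study whitening by randomly rotated couplings.

**Query lower bounds.** Matrix-vector lower bounds are known for linear regression, trace estimation and Gaussian sampling (Braverman et al., 2020; Meyer et al., 2021; Chewi et al., 2023). Like Braverman et al., we use a random matrix whose unobserved part keeps its form under adaptive queries. Ours has the matrix $t$ distribution of Dickey (1967).

We know of no earlier lower bound on the likelihood lost by normalization at a given number of passes.

## 3 Background

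**Notation.** The encoder $f:\mathbb R^D\to\mathbb R^d$ and the decoder $g:\mathbb R^d\to\mathbb R^D$ are $C^1$, with $d\le D$. A *pass* is one evaluation, Jacobian-vector product or vector-Jacobian product of either network.

For $\kappa\ge2$, the pair is *$\kappa$-regular* if

$$f\circ g=\mathrm{id},\qquad \operatorname{Lip}(f)\le1,\qquad \operatorname{Lip}(g)\le\kappa .$$

The first condition is called consistency, and the second only fixes the units of the data. The singular values of $g'$ then lie in $[1,\kappa]$. The pair is *orthogonal* if also $f'(g(z))=g'(z)^\dagger$ for all $z$.

We write $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$ in any dimension, $p_Z=\varphi_1$ for the latent density and $\mathcal H$ for entropy. The letters $c,C$ denote positive absolute constants.

**Change of variables.** A regular pair has the on-manifold density $p_X$ given by

$$-\log p_X(g(z))=-\log p_Z(z)+\tfrac12\log\det\big(g'(z)^\top g'(z)\big).\tag{1}$$

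Let $Z,N$ be independent standard normal vectors, and let $p_{g,\sigma}$ be the density of $X=g(Z)+\sigma N$.

**Normalized architectures.** A *normalized $n$-pass architecture* is a measurable, possibly randomized procedure. Given $x$ and $\sigma$, it makes at most $n$ adaptively chosen passes and returns $\hat q(x)\ge0$, where

$$\int \mathbb E\,\hat q(x)\,dx\le1\qquad\text{for every }f,g,\sigma.\tag{2}$$

All other computation is free and may depend on $d$, $D$ and $\kappa$. Exact flow densities satisfy (2), as do the importance weights behind variational and annealed bounds. A density $q(x,\xi)$ on a padded space gives $\hat q(x)=q(x,\xi)/\varphi_\sigma(\xi)$ with $\xi\sim\varphi_\sigma$.

**Likelihood gap.** After removing the entropy of the off-manifold noise, we measure the excess loss over (1):

$$\Gamma(f,g)=\limsup_{\sigma\to0}\Big\{\mathbb E[-\log\hat q(X)]-\tfrac{D-d}2\log(2\pi e\sigma^2)\Big\}-\mathbb E[-\log p_X(g(Z))].$$

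## 4 Hutchinson flows

We append $2d$ zeros to the data, which changes neither the geometry of the manifold nor (1), and add noise to all coordinates. Call the result $(x,\xi)$. The flow is

$$(u,v)=T(x)\,\xi,\qquad z=\mu(x)+u,\qquad y=x-g(z),\tag{3}$$

with $u,v\in\mathbb R^d$, and its density is

$$q(x,\xi)=p_Z(z)\,\varphi_\sigma(y)\,\varphi_\sigma(v)\,\det T(x).\tag{4}$$

The loss is $-\log\hat q(x)$ and contains no stop-gradient. Both $T$ and $\mu$ are built from products with $J=g'(f(x))$ and $J^\top$. Write $\Lambda=J^\top J$, and fix hyperparameters $\kappa\ge2$ and $0<\varepsilon\le1$.

### 4.1 Making the trace estimator exact

Ideally $T$ would be $\operatorname{diag}(\Lambda^{-1/2},I)$, but its determinant is the one we cannot afford. We instead deform $u$ by shears, which have determinant one. Each shear causes an opposite deformation of $v$. A random signed permutation makes that deformation isotropic on average, so a scalar can undo it.

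Let $K=\lceil8\sqrt\kappa/\varepsilon\rceil$ and set

$$a_i=1-\frac iK\big(1-\kappa^{-1/2}\big),\qquad r_i=1-a_i^2,\qquad h_i=2\log\frac{a_i}{a_{i+1}},\qquad Q=I-\frac{\Lambda-I}{2\kappa(\kappa-1)}.$$

For each $i=0,\dots,K-1$, draw three independent *probes*:

- a degree $l_i\ge1$ with $\mathbb P(l_i=l)=(1-r_i)r_i^{l-1}$;
- a uniform signed permutation matrix $S_i$;
- a uniform vector $s_i\in\{\pm1\}^d$.

Redraw them all if $\sum_il_i>36\kappa/\varepsilon$. With $U_l$ the Chebyshev polynomial of the second kind, put

$$H_i=\tfrac12(1-r_i^2)\,U_{l_i}(Q),\qquad \tau_i=s_i^\top H_is_i/d .$$

Block $i$ computes

$$\delta=h_iH_i(u-S_i^\top v),\qquad u\leftarrow e^{-h_i}(u+\delta),\qquad v\leftarrow e^{h_i\tau_i}(v+S_i\delta).$$

Adding $(\delta,S_i\delta)$ leaves $u-S_i^\top v$ unchanged, so this is an additive coupling followed by a rescaling. The map $T$ applies the blocks in order and then multiplies $u$ by $e^{-r_K^2/4}$. For every symmetric $\Lambda$ it is invertible, and

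$$\log\det T=\sum_{i<K}h_i\,s_i^\top H_is_i-d\log\kappa-\tfrac d4r_K^2.\tag{5}$$

The right side is a Hutchinson estimate of $-\frac12\log\det\Lambda$, yet (5) holds exactly for every draw. Applying $T$, its inverse or their transposes, and evaluating (5), costs $O(\kappa/\varepsilon)$ products with $\Lambda$.

For a $k\times k$ matrix with positive determinant, let $\mathcal D(M)=\frac12\|M\|_F^2-\frac k2-\log\det M\ge0$.

**Lemma 4.1.** *If $I\preceq\Lambda\preceq\kappa^2I$, then $M=\operatorname{diag}(\Lambda^{1/2},I)\,T$ satisfies $\mathbb E\,\mathcal D(M)\le C\varepsilon d$ and $\mathbb E\,\mathcal D(M^{-\top})\le C\varepsilon d$.*

The proof is in Appendix A.

### 4.2 Correcting the encoder

A free-form encoder may project obliquely. We correct this by an approximate Gauss–Newton step. Define polynomials $\rho$, of degree $j$, and $\chi$ by

$$\rho(\kappa^2\sin^2\phi)=\frac{\sin((2j+1)\phi)}{(2j+1)\sin\phi},\qquad \chi(\lambda)=\frac{1-\rho(\lambda)}\lambda .$$

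Then

$$\lambda\,\rho(\lambda)^2\le\frac{\kappa^2}{(2j+1)^2}\qquad\text{for }0\le\lambda\le\kappa^2.\tag{6}$$

We take $j=\lceil\kappa/\varepsilon\rceil$ and $\mu(x)=f(x)+\chi(\Lambda)J^\top\big(x-g(f(x))\big)$.

**Theorem 4.2.** *For every $C^1$ pair and every draw of the probes, (3) is a bijection of $\mathbb R^{D+2d}$, and (4) is a probability density with $x$-marginal $p_{g,\sigma}$. The bijection, its inverse and the density each cost at most $C\kappa/\varepsilon$ passes. If the pair is $\kappa$-regular, then $\Gamma(f,g)\le C\varepsilon d$.*

For a consistent pair, the inverse sends $(z,y,v)=(z,0,0)$ to $(g(z),0)$. The free-form manifold is thus represented exactly.

### 4.3 A loss that cannot diverge

**Corollary 4.3.** *For every data density $p$ with finite entropy and every $C^1$ pair, the expected loss is at least $\mathcal H(p)+\mathrm{KL}(p\,\|\,p_{g,\sigma})$.*

*Suppose $p=p_{g_*,\sigma}$ for a $\kappa$-regular pair $(f_*,g_*)$. Then any $C^1$ pairs $(f_\sigma,g_\sigma)$ whose expected loss is at most that of $(f_*,g_*)$ satisfy*

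$$\limsup_{\sigma\to0}\mathrm{KL}(p_{g_*,\sigma}\,\|\,p_{g_\sigma,\sigma})\le C\varepsilon d .$$

The learned networks need not be consistent, Lipschitz or of bounded curvature. Both results are proved in Appendix B.

## 5 Optimality

### 5.1 General encoders

**Theorem 5.1.** *Let $n\ge\kappa\ge2$, $d\ge C\kappa n$ and $D\ge2d$. For every normalized $n$-pass architecture there is a linear $\kappa$-regular pair with*

$$\Gamma(f,g)\ge c\,\frac{\kappa d}{n}.$$

Together with Theorem 4.2, this determines the cost. For $\varepsilon\le c$, $d\ge C\kappa^2/\varepsilon$ and $D\ge2d$, guaranteeing $\Gamma\le\varepsilon d$ on all $\kappa$-regular pairs takes $\Theta(\kappa/\varepsilon)$ passes.

The proof in Appendix C uses $g(z)=(z,Az,0)$ for a heavy-tailed random matrix $A$. Scaling $A$ by $e^\theta$ changes the log-volume by order $\theta d$. However, $n$ adaptive passes carry only $O(nd/\kappa)$ Fisher information about $\theta$. To stay normalized at the larger scale, the architecture must give up about $\theta d-\theta^2nd/\kappa$ nats at the smaller one. Taking $\theta$ of order $\kappa/n$ gives the bound.

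Unbiased estimators of the *log*-likelihood need not satisfy (2). The same construction limits their accuracy.

**Proposition 5.2.** *Assume the conditions of Theorem 5.1 and $\kappa\ge10$. Suppose an $n$-pass algorithm returns $\frac12\log\det(g'^\top g')$ to within $\Delta$, with probability at least $0.99$, for every linear $\kappa$-regular pair. Then $\Delta\ge c\sqrt{\kappa d/n}$.*

In particular, black-box evaluation of (1) without error needs $\Omega(d)$ passes when $D\ge2d$.

### 5.2 Pseudoinverse encoders

The FIF surrogate is derived for orthogonal pairs, where the encoder supplies products with $\Lambda^{-1}$.

**Theorem 5.3.** *(a) There is a flow on $\mathbb R^{D+4d}$ that is bijective with an exact density for every $C^1$ pair, costs $C\sqrt\kappa/\varepsilon$ passes, and has $\Gamma\le C\varepsilon d$ on all orthogonal $\kappa$-regular pairs.*

*(b) If $1\le n\le cd$, every normalized $n$-pass architecture has $\Gamma\ge cd/n$ on some linear orthogonal $2$-regular pair.*

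The proof is in Appendix D.

## 6 Conclusion

Unconstrained autoencoders can be given an exact likelihood on padded, noisy data with a number of passes that does not depend on dimension. In the regime of Theorem 5.1, the best worst-case loss with $n$ passes is of order $\kappa d/n$ nats once $n\ge C\kappa$. Couplings driven by trace probes attain it.

Several questions remain. We do not know whether $\sqrt\kappa$ is optimal for orthogonal pairs. The lower bounds treat the networks as black boxes and do not exclude savings from special weight structure. Our accuracy guarantees concern the small-noise limit and exact arithmetic, and we have not studied optimization or run experiments.

## References

- Braverman, Hazan, Simchowitz, Woodworth. The gradient complexity of linear regression. COLT, 2020.
- Brehmer, Cranmer. Flows for simultaneous manifold learning and density estimation. NeurIPS, 2020.
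- Caterini, Loaiza-Ganem, Pleiss, Cunningham. Rectangular flows for manifold learning. NeurIPS, 2021.
- Chewi, de Dios Pont, Li, Lu, Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.
- Clark, Kennedy. Accelerating dynamical-fermion computations using the rational hybrid Monte Carlo algorithm with multiple pseudofermion fields. Phys. Rev. Lett. 98, 2007.
- Davidson, Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.
- Dickey. Matricvariate generalizations of the multivariate $t$ distribution and the inverted multivariate $t$ distribution. Ann. Math. Statist. 38, 1967.
- Draxler, Schnörr, Köthe. Whitening convergence rate of coupling-based normalizing flows. NeurIPS, 2022.
- Draxler, Sorrenson, Zimmermann, Rousselot, Köthe. Free-form flows: Make any architecture a normalizing flow. AISTATS, 2024.
- Han, Malioutov, Shin. Large-scale log-determinant computation through stochastic Chebyshev expansions. ICML, 2015.
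- Han, Avron, Shin. Stochastic Chebyshev gradient descent for spectral optimization. NeurIPS, 2018.
- Hasenbusch. Speeding up the hybrid Monte Carlo algorithm for dynamical fermions. Phys. Lett. B 519, 2001.
- Horvat, Pfister. Denoising normalizing flow. NeurIPS, 2021.
- Huang, Dinh, Courville. Augmented normalizing flows. arXiv:2002.07101, 2020.
- Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. Commun. Statist. Simul. Comput. 18, 1989.
- Meyer, Musco, Musco, Woodruff. Hutch++: Optimal stochastic trace estimation. SOSA, 2021.
- Neal. Annealed importance sampling. Statistics and Computing 11, 2001.
- Park, Kim, Kim. Variational Laplace autoencoders. ICML, 2019.
- Ross, Cresswell. Tractable density estimation on learned manifolds with conformal embedding flows. NeurIPS, 2021.
- Silvestri, Roos, Ambrogioni. Deterministic training of generative autoencoders using invertible layers. ICLR, 2023.
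- Sorrenson, Draxler, Rousselot, Hummerich, Zimmermann, Köthe. Lifting architectural constraints of injective flows. ICLR, 2024.
- Sorrenson, Lührs, Olischläger, Köthe. Beyond diagonal covariance: Flexible posterior VAEs via free-form injective flows. arXiv:2506.01522, 2025.
- Zhang, Hsu, Li, Finn, Grosse. Differentiable annealed importance sampling and the perils of gradient noise. NeurIPS, 2021.

## A Accuracy of the coupling blocks

We prove Lemma 4.1.

**The schedule.** Comparison with $\int a^{-2}\,da$ gives $\sum_{i=0}^Ka_i^{-2}\le\kappa+K\sqrt\kappa\le2K\sqrt\kappa$. Since $h_i\le2/(Ka_{i+1})$ and $\mathbb E\,l_i=a_i^{-2}$,

$$h_i\le\tfrac14,\qquad \sum_ih_i^2\le\varepsilon,\qquad \mathbb E\sum_il_i\le18\kappa/\varepsilon .$$

A draw is therefore accepted with probability at least $1/2$. As $\mathcal D\ge0$, redrawing at most doubles its mean. We may thus treat the probes as independent.

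**A path to $\Lambda^{-1/2}$.** The spectrum of $Q$ lies in $[1/4,1]$. For $r=1-e^{-t}$, define

$$R_t=(1+r^2)I-2rQ,\qquad W_t=(1-r)\,e^{r^2/4}R_t^{-1/2}.$$

The times $t_i=-2\log a_i$ correspond to $r_i$ and have increments $h_i$. We have $W_0=I$. At $t_K=\log\kappa$ we have $R_{t_K}=\Lambda/\kappa^2$, so $W_{t_K}=e^{r_K^2/4}\Lambda^{-1/2}$.

The generating function $\sum_{l\ge0}r^lU_l(Q)=R_t^{-1}$ gives $\sum_{l\ge1}r^{l-1}U_l(Q)=(2Q-rI)R_t^{-1}$. Differentiating $\log W_t$ then yields

$$\partial_t\log W_t=\bar H_t-I,\qquad \bar H_t=\tfrac12(1-r)(1-r^2)\sum_{l\ge1}r^{l-1}U_l(Q).\tag{7}$$

In particular $\mathbb EH_i=\bar H_{t_i}$. Since $\|U_l(Q)\|\le l+1$, both $\|\bar H_t\|$ and $\|\partial_t\bar H_t\|$ are at most $C$.

**One block.** Drop the index $i$ and let $\zeta=(1-r)(l+1)$. This variable is stochastically dominated by $2$ plus a standard exponential variable.

At an eigenvalue $\cos\phi$ of $Q$, with $0\le\phi\le\pi/2$, the eigenvalue of $R_t$ lies between $(1-r)^2$ and $(1-r)^2+2\sin^2\phi$. Also $|\sin\phi\;U_l(\cos\phi)|\le1$. Therefore

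$$\|W_t\|\le e^{1/4},\qquad |\tau|\le\|H\|\le\zeta,\qquad \|W_t^{-1}H\|\le\zeta+\sqrt2.\tag{8}$$

The last bound keeps the condition number from amplifying the probe noise.

Let $B_i$ be the matrix of block $i$, let $\mathcal W_t=\operatorname{diag}(W_t,I)$, and put $M_i=\mathcal W_{t_{i+1}}^{-1}B_i\mathcal W_{t_i}$. Then $M=M_{K-1}\cdots M_0$, and

$$M_i=\big(\mathcal W_{t+h}^{-1}\mathcal W_t\big)\,\operatorname{diag}(e^{-h}I,e^{h\tau}I)\,(I+hG),\qquad G=\begin{pmatrix}H&-W_t^{-1}HS^\top\\ SHW_t&-SHS^\top\end{pmatrix}.$$

Here $G^2=0$, and $\|G\|\le C(1+\zeta)$ by (8).

Let $\bar\tau=\operatorname{tr}\bar H_t/d$. We have $\mathbb ES=0$, $\mathbb E[SHS^\top]=\bar\tau I$ and $\mathbb E\tau=\bar\tau$. The coefficients of $h$ in the three factors of $M_i$ thus have means

$$\operatorname{diag}(I-\bar H_t,\,0),\qquad \operatorname{diag}(-I,\,\bar\tau I),\qquad \operatorname{diag}(\bar H_t,\,-\bar\tau I),$$

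which sum to zero. Hence $M_i=I+hL_1+h^2L_2$, where

$$\mathbb EL_1=0,\qquad \|L_1\|+\|L_2\|\le C(1+\zeta)^3e^{\zeta/4}.$$

This bound has second moment at most $C$, so $\mathbb E[M_i^\top M_i]\preceq(1+Ch_i^2)I$. Moreover $\mathbb E\log\det B_i=h_i\operatorname{tr}(\bar H_{t_i}-I)$, and (7) gives $|\mathbb E\log\det M_i|\le Ch_i^2d$.

**All blocks.** By independence,

$$\mathbb E\|M\|_F^2\le2d\prod_i(1+Ch_i^2)\le2d+C\varepsilon d,\qquad |\mathbb E\log\det M|\le C\varepsilon d .$$

This bounds $\mathbb E\,\mathcal D(M)$. Since $(I+hG)^{-1}=I-hG$, each $M_i^{-\top}$ has an expansion of the same kind, with first-order coefficient $-L_1^\top$. The same argument bounds $\mathbb E\,\mathcal D(M^{-\top})$. ∎

## B Likelihood of the flow

**Proof of Theorem 4.2.** The inverse of (3) is

$$x=g(z)+y,\qquad \xi=T(x)^{-1}\big(z-\mu(x),\,v\big).$$

Each step of (3) is affine in one group of variables with the others fixed. The three determinants are $\det T(x)$, $1$ and $1$. By Fubini's theorem, (4) is the density of $(x,\xi)$ when $z\sim p_Z$ and $y,v\sim\varphi_\sigma$ are independent. Its $x$-marginal is therefore $p_{g,\sigma}$. The pass count follows from the degrees of the polynomials.

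Now let the pair be $\kappa$-regular, and take $x=X$ and $\xi=\sigma\xi_0$ with $\xi_0$ standard normal. Then

$$-\log\hat q(X)=-\log p_Z(z)+\tfrac{D-d}2\log(2\pi\sigma^2)+\frac{|y|^2+|v|^2}{2\sigma^2}-\frac{|\xi_0|^2}2-\log\det T.\tag{9}$$

As $\sigma\to0$, the matrices $J,\Lambda,T$ converge to their values at $g(Z)$, for which we keep the same symbols. Let $F=f'(g(Z))$, so that $FJ=I$. Using $J^\top(I-JF)=\Lambda(J^\dagger-F)$, we find

$$\frac{\mu(X)-Z}\sigma\;\to\;FN+\chi(\Lambda)J^\top(I-JF)N=J^\dagger N+EN,\qquad E=\rho(\Lambda)(F-J^\dagger).$$

With $(u_0,v_0)=T\xi_0$, it follows that

$$z\to Z,\qquad v/\sigma\to v_0,\qquad y/\sigma\to(I-JJ^\dagger)N-J(EN+u_0).$$

The networks are Lipschitz and the accepted probes take finitely many values. So $\log\det T$ is bounded, and $|z-Z|$, $|y|$ and $|v|$ are at most a fixed multiple of $\sigma(|N|+|\xi_0|)$. Dominated convergence applies to (9).

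The two terms in the limit of $y/\sigma$ are orthogonal. Given $Z$ and the probes, $N$ and $u_0$ are independent and centered. We obtain

$$\Gamma(f,g)=\mathbb E\,\mathcal D(M)+\tfrac12\,\mathbb E\|\Lambda^{1/2}E\|_F^2.\tag{10}$$

The matrix $F-J^\dagger=F(I-JJ^\dagger)$ has $d$ rows and operator norm at most one. By (6), the second term of (10) is at most $\varepsilon^2d$. Lemma 4.1 bounds the first. ∎

**Proof of Corollary 4.3.** Since $\mathbb E\hat q(x)=p_{g,\sigma}(x)$, the first claim is Jensen's inequality.

For the second, let $X=g_*(Z)+\sigma N$ and write

$$\mathcal H(X)=\mathcal H(Z)+\tfrac D2\log(2\pi e\sigma^2)-\mathcal H(Z\mid X).$$

Bound $\mathcal H(Z\mid X)$ by the cross-entropy with $\mathcal N(\mu^\circ(X),\sigma^2\Lambda^{-1})$, where $\mu^\circ$ is $\mu$ with $\chi(\lambda)=1/\lambda$. As above, $(\mu^\circ(X)-Z)/\sigma\to J^\dagger N$ with domination, so

$$\mathcal H(Z\mid X)\le\tfrac d2\log(2\pi e\sigma^2)-\tfrac12\mathbb E\log\det\Lambda+o(1).$$

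By Theorem 4.2, the expected loss of $(f_*,g_*)$ is then at most $\mathcal H(X)+C\varepsilon d+o(1)$. Apply the first claim to $(f_\sigma,g_\sigma)$. ∎

## C Lower bound for general encoders

### C.1 From random pairs to a fixed pair

For a linear consistent pair, let $Y=\log p_{g,\sigma}(X)-\log\hat q(X)$.

**Lemma C.1.** *Draw a linear consistent pair from a distribution that does not depend on $\sigma$. Suppose that for all small $\sigma$, with probability at least $2/3$, the pair is $\kappa$-regular and $Y\ge y_0>0$. Then one of these $\kappa$-regular pairs has $\Gamma\ge y_0/2-1$.*

*Proof.* For a fixed pair, the formula for Gaussian entropy gives $\Gamma=\limsup_{\sigma\to0}\mathbb EY$. By (2), $\mathbb Ee^{-Y}\le1$, so the negative part of $Y$ has mean at most one.

For each small $\sigma$, the regular pairs with $\mathbb P(Y\ge y_0\mid f,g)\ge1/2$ have probability at least $1/3$. They satisfy $\mathbb E[Y\mid f,g]\ge y_0/2-1$. Along a sequence $\sigma\to0$, some pair belongs to infinitely many of these sets. ∎

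### C.2 A matrix that hides its scale

For a matrix $B$ with singular values $s_i$, define

$$V(B)=\tfrac12\log\det(I+B^\top B),\qquad \psi(B)=\sum_i\frac{s_i^2}{1+s_i^2}.$$

Then

$$\partial_\theta V(e^{-\theta}B)=-\psi(e^{-\theta}B),\qquad \partial_\theta^2V(e^{-\theta}B)=2\sum_i\frac{e^{-2\theta}s_i^2}{(1+e^{-2\theta}s_i^2)^2}.\tag{11}$$

Fix an integer $1\le\nu\le d$. Under $\mathbb P_\theta$, let $e^{-\theta}A\in\mathbb R^{d\times d}$ have density proportional to $e^{-(2d+\nu)V}$. Consider an algorithm that adaptively requests at most $m$ products with $A$ or $A^\top$. Its *transcript* $\mathcal T$ consists of its random seed, which is independent of $A$, and all answers.

**Lemma C.2.** *Let $1\le m\le d/100$, $0\le\theta\le1$ and $\mathcal I=m(\nu+m)$. Under $\mathbb P_0$ one can define a matrix $A'$ with the same transcript as $A$, and a weight $w>0$, such that*

$$\mathbb E_\theta\,\Phi(\mathcal T,A)=\mathbb E_0\big[w\,\Phi(\mathcal T,A')\big]\qquad\text{for all measurable }\Phi\ge0.\tag{12}$$

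*With $\mathbb P_0$-probability at least $0.85$,*

$$V(A')-V(A)\ge\theta d/5\qquad\text{and}\qquad -\log w\le7\theta\sqrt{\mathcal I}+150\,\theta^2\mathcal I.\tag{13}$$

*Proof.* **The revealed part.** By Gram–Schmidt, we may assume that the $k$ right query vectors are orthonormal, and likewise the $l$ left ones, where $k+l\le m$. Complete both families to orthonormal bases. In these bases write

$$A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},\qquad A_c=\begin{pmatrix}A_{11}\\A_{21}\end{pmatrix},\qquad A_r=\begin{pmatrix}A_{11}&A_{12}\end{pmatrix},$$

with $A_{11}\in\mathbb R^{l\times k}$. Only $A_{22}$ is hidden, and the change of bases does not affect $V$.

Each query reveals one row or column of the currently hidden block, in an orthonormal basis determined by the seed and earlier answers. By Fubini's theorem, Lebesgue measure on $A$ therefore splits, for each seed, into a measure on answers and Lebesgue measure on $A_{22}$. The likelihood of a transcript is the integral of the density over $A_{22}$, and the conditional density of $A_{22}$ is proportional to the integrand.

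**Integrating out the hidden block.** Put

$$\Omega=I+A_{21}(I+A_{11}^\top A_{11})^{-1}A_{21}^\top,\qquad \Sigma=I+A_{12}^\top(I+A_{11}A_{11}^\top)^{-1}A_{12},$$

and define the standardized block $\tilde A$ by

$$A_{22}=A_{21}(I+A_{11}^\top A_{11})^{-1}A_{11}^\top A_{12}+\Omega^{1/2}\tilde A\,\Sigma^{1/2}.\tag{14}$$

The matrix $\Sigma$ is the Schur complement of the upper left block of $I+A_r^\top A_r$. With $A_2=(A_{21}\;A_{22})$, block inversion gives

$$I+A_2(I+A_r^\top A_r)^{-1}A_2^\top=\Omega^{1/2}(I+\tilde A\tilde A^\top)\,\Omega^{1/2}.$$

Also $\frac12\log\det\Omega=V(A_c)-V(A_{11})$ and $\frac12\log\det\Sigma=V(A_r)-V(A_{11})$. Hence

$$V(A)=V(A_c)+V(A_r)-V(A_{11})+V(\tilde A).\tag{15}$$

The Jacobian of (14) is $(\det\Omega)^{(d-k)/2}(\det\Sigma)^{(d-l)/2}$. Applying these formulas to $e^{-\theta}A$ shows that, up to a term independent of $\theta$, the transcript has log-likelihood

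$$\begin{aligned}\ell(\theta)={}&-(dk+dl-kl)\,\theta-(d+\nu+k)\,V(e^{-\theta}A_c)\\&-(d+\nu+l)\,V(e^{-\theta}A_r)+(\nu+k+l)\,V(e^{-\theta}A_{11}).\end{aligned}$$

They also show that under $\mathbb P_\theta$, given $\mathcal T$, the standardized block of $e^{-\theta}A$ has density proportional to $e^{-(2d+\nu)V}$ on $\mathbb R^{(d-l)\times(d-k)}$. This law does not depend on $\theta$.

Let $A'$ have the same revealed part as $A$, and choose its hidden block so that $e^{-\theta}A'$ has standardized block $\tilde A$. Then (12) holds with $w=e^{\ell(\theta)-\ell(0)}$.

**Information about the scale.** Define

$$\mathcal U=(d+\nu+k)\big(k-\psi(A_c)\big)+(d+\nu+l)\big(l-\psi(A_r)\big)\ge0 .$$

By (11),

$$\ell'(0)=\nu(k+l)+k^2+l^2+kl-\mathcal U-(\nu+k+l)\,\psi(A_{11})\le\mathcal I-\mathcal U .$$

For $t\ge0$, each summand in the second formula of (11), evaluated at $t$, is at most $e^{2t}/(1+s_i^2)$. The $A_{11}$ term of $\ell$ is convex. Therefore $-\ell''(t)\le2e^{2t}\,\mathcal U$.

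Both $\ell'$ and $\ell''$ are bounded by deterministic constants, so we may differentiate $\mathbb E_0e^{\ell(t)-\ell(0)}=1$ twice. This gives $\mathbb E_0\ell'(0)=0$ and $\mathbb E_0\ell'(0)^2=-\mathbb E_0\ell''(0)$. For every adaptive strategy, it follows that

$$\mathbb E_0\,\mathcal U\le\mathcal I,\qquad \mathbb E_0\,\ell'(0)^2\le2\mathcal I .$$

With probability at least $0.9$, both $\mathcal U\le20\mathcal I$ and $\ell'(0)^2\le40\mathcal I$. Taylor's theorem gives $-\log w\le\theta|\ell'(0)|+e^2\theta^2\mathcal U$, which proves the second part of (13).

**Change of volume.** By (11), $V(A')-V(e^{-\theta}A')\ge\theta\,\psi(e^{-\theta}A')$. Applying (15) to both $e^{-\theta}A'$ and $A$ gives $V(e^{-\theta}A')-V(A)\ge-\theta m$.

Passing to a submatrix does not increase singular values. In (14), we have $\Omega,\Sigma\succeq I$, and the first term has rank at most $m$. So $\psi(e^{-\theta}A')\ge\psi(\tilde A)-m$, and

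$$V(A')-V(A)\ge\theta\big(\psi(\tilde A)-2m\big).$$

Finally, apply the same two score identities to the scale family generated by the conditional law of $\tilde A$. They give

$$\mathbb E_0[\psi(\tilde A)\mid\mathcal T]=\frac{(d-k)(d-l)}{2d+\nu}\ge0.33\,d,\qquad \operatorname{Var}_0[\psi(\tilde A)\mid\mathcal T]\le\frac d{2(2d+\nu)}\le\frac14 .$$

Since $d\ge100$, Chebyshev's inequality gives $\psi(\tilde A)\ge d/4$ with probability at least $0.95$. This proves the first part of (13). ∎

### C.3 Proof of Theorem 5.1

For $\kappa<10$ the claim follows from Theorem 5.3(b), whose proof uses only Lemma C.1. So let $\kappa\ge10$ and $\nu=\lceil10d/\kappa\rceil$. Take $g(z)=Jz=(z,Az,0)$, and let $f$ select the first $d$ coordinates. Each pass can be answered by one product with $A$ or $A^\top$.

**Regularity.** Under $\mathbb P_0$, the matrix $A$ is distributed as $G_1(G_2^\top G_2)^{-1/2}$, where $G_1\in\mathbb R^{d\times d}$ and $G_2\in\mathbb R^{(d+\nu)\times d}$ are independent standard Gaussian matrices. This follows by integrating over the Wishart matrix $G_2^\top G_2$ (Dickey, 1967).

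For a standard Gaussian $p\times q$ matrix with $p\ge q$, each of the bounds $s_{\max}\le\sqrt p+\sqrt q+t$ and $s_{\min}\ge\sqrt p-\sqrt q-t$ fails with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001). Since $d\ge C\kappa^2$, with probability at least $0.99$ we have $\|G_1\|\le3\sqrt d$ and $s_{\min}(G_2)\ge\nu/(3\sqrt d)$. Then

$$\|A\|\le0.9\,\kappa.\tag{16}$$

On this event the pair is $\kappa$-regular, and $\Lambda_A=J^\top J+\sigma^2I\preceq\kappa^2I$ for $\sigma\le1$.

**Comparing densities.** Write $p_A=p_{g,\sigma}$ and $b=J^\top N-\sigma Z$. Given $A$, the vector $b$ has law $\mathcal N(0,\Lambda_A)$. We have

$$X^\top(JJ^\top+\sigma^2I)^{-1}X=\min_e\big\{|N-Je|^2+|Z+\sigma e|^2\big\}=|N|^2+|Z|^2-b^\top\Lambda_A^{-1}b .$$

Hence, up to a term that does not involve $A$,

$$\log p_A(X)=-\tfrac12\log\det\Lambda_A+\tfrac12b^\top\Lambda_A^{-1}b .$$

Let $L$ be a large absolute integer constant and $j=Ln$. Consider the algorithm whose seed consists of $Z$, $N$ and the architecture's randomness. It forms $X$, runs the architecture, and then computes $b,\Lambda_Ab,\dots,\Lambda_A^jb$. This takes at most $m=5Ln$ products.

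With the degree-$j$ polynomials of (6), the transcript determines $e=\chi(\Lambda_A)b$ and $b_*=\rho(\Lambda_A)b=b-\Lambda_Ae$. Moreover,

$$b^\top\Lambda_A^{-1}b=e^\top(b+b_*)+b_*^\top\Lambda_A^{-1}b_* .$$

Any $A'$ with the same transcript has the same $X$, $b$, $e$ and $b_*$, and satisfies $\Lambda_{A'}\succeq I$. Since $0\le\frac12\log\det\Lambda_A-V(A)\le d\sigma^2/2$,

$$\log p_A(X)-\log p_{A'}(X)\ge V(A')-V(A)-\tfrac12d\sigma^2-\tfrac12|b_*|^2.\tag{17}$$

Given any $A$ satisfying (16), inequality (6) and Markov's inequality give $|b_*|^2\le5d\kappa^2/(Ln)^2$ with probability at least $0.95$.

**Using normalization.** Take the constant in $d\ge C\kappa n$ large in terms of $L$. Then $m\le\min(\nu,d/100)$ and $\mathcal I\le110\,Lnd/\kappa$. Apply Lemma C.2 with

$$\theta=\frac{\kappa}{10^6Ln}.$$

By (2) and (12), $\mathbb E_0[w\,\hat q(X)/p_{A'}(X)]\le1$. This ratio is thus at most $20$ with probability at least $0.95$.

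Intersecting the events above, with probability at least $0.7$ the pair is $\kappa$-regular and

$$Y\ge\frac{\theta d}5-150\,\theta^2\mathcal I-\frac{5d\kappa^2}{2(Ln)^2}-7\theta\sqrt{\mathcal I}-\log20-\frac{d\sigma^2}2 .$$

Each of the five subtracted terms is at most $\theta d/50$. For the first this follows from the choice of $\theta$. For the second it holds for large $L$, because $\kappa\le n$. For the third and fourth it holds for large $C$, and for the last it holds for small $\sigma$.

Thus $Y\ge\theta d/10$, and Lemma C.1 gives a pair with $\Gamma\ge\theta d/20-1\ge c\kappa d/n$. ∎

### C.4 Proof of Proposition 5.2

Use the same random pairs, for which the target is $V(A)$. Apply Lemma C.2 with $m=n$ and $\theta=1/(30\sqrt{\mathcal I})$. By (16) and $e^\theta\le1.04$, the pair is $\kappa$-regular with probability at least $0.99$ under both $\mathbb P_0$ and $\mathbb P_\theta$. So the algorithm fails with probability at most $0.02$ under each.

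On the event (13) we have $w\ge1/2$. By (12), the $\mathbb P_0$-probability that (13) holds and the output misses $V(A')$ by more than $\Delta$ is at most $0.04$. With positive probability, then, (13) holds and the output is within $\Delta$ of both $V(A)$ and $V(A')$. Hence $2\Delta\ge\theta d/5$. The bound $\mathcal I\le22nd/\kappa$ finishes the proof. ∎

## D Orthogonal pairs

**Proof of Theorem 5.3(a).** Use (3) and (4) with $\mu=f$, $\xi\in\mathbb R^{4d}$ and $v\in\mathbb R^{3d}$. With $F=f'(g(f(x)))$, set

$$\Lambda_1=I+\Lambda/\kappa,\qquad \Lambda_2=I+\kappa FF^\top .$$

Build $T_1$ from $\Lambda_1$ and $T_2$ from $\Lambda_2$, and build $\rho,\chi$, all with $\sqrt{2\kappa}$ in place of $\kappa$. Define $T(\xi_1,\xi_2)=(u,v)$ by

$$(\alpha,v_1)=T_1\xi_1,\qquad (\beta,v_2)=T_2^{-\top}\xi_2,\qquad \alpha'=\alpha+\big[I-(\Lambda_1-I)\chi(\Lambda_1)\big]\beta,$$

$$u=\alpha'/\sqrt\kappa,\qquad v=(\beta-\alpha',\,v_1,\,v_2).$$

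For all networks, this map is invertible and costs $C\sqrt\kappa/\varepsilon$ passes. Its determinant is $\kappa^{-d/2}\det T_1/\det T_2$.

For an orthogonal regular pair, $FF^\top=\Lambda^{-1}$. Both $\Lambda_1$ and $\Lambda_2$ then have spectrum in $[1,2\kappa]$, and

$$\Lambda_1^{-1}+\Lambda_2^{-1}=I,\qquad \Lambda=\kappa\,\Lambda_1\Lambda_2^{-1}.$$

Completing the square gives

$$u^\top\Lambda u+|\beta-\alpha'|^2=\big|\Lambda_1^{1/2}\alpha+\Lambda_1^{1/2}\rho(\Lambda_1)\Lambda_2^{-1}\beta\big|^2+\big|\Lambda_2^{-1/2}\beta\big|^2 .$$

Let $M_{(i)}=\operatorname{diag}(\Lambda_i^{1/2},I)\,T_i$ and $M=\operatorname{diag}(\Lambda^{1/2},I)\,T$. Averaging over independent standard normal $\xi_1,\xi_2$ and using (6), we get

$$\|M\|_F^2\le\|M_{(1)}\|_F^2+(1+\varepsilon^2)\|M_{(2)}^{-\top}\|_F^2 .$$

Also $\det M=\det M_{(1)}\det M_{(2)}^{-\top}$ and $\|M_{(2)}^{-\top}\|_F^2\le4\,\mathcal D(M_{(2)}^{-\top})+Cd$. Lemma 4.1 now gives $\mathbb E\,\mathcal D(M)\le C\varepsilon d$. The derivation of (10) applies with $E=0$, because $F=J^\dagger$. ∎

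**Proof of Theorem 5.3(b).** Let $P$ be a uniformly random orthogonal projection of rank $k$ in $\mathbb R^d$, and set

$$g(z)=\big((I+P)z,\,0\big),\qquad f(x)=(I-P/2)\,x_{1:d}.$$

This pair is orthogonal and $2$-regular. Put $Z$ and $N$ in the seed, and request $PZ$ and $PN_{1:d}$ in addition to the architecture's passes. This makes at most $m=n+2$ products with $P$.

The density at $X$ is then a function $p_k$ of the transcript and the rank alone. For an integer $\Delta\ge0$ and $\sigma\le1$,

$$\log p_k-\log p_{k+\Delta}=\frac\Delta2\log\frac{4+\sigma^2}{1+\sigma^2}\ge0.45\,\Delta .$$

The span of earlier queries and answers is invariant under $P$, and $P$ is known on it. We may therefore assume that each query $e$ is a unit vector orthogonal to that span. After $i$ queries, rotational invariance shows that $P$ is uniform of rank $k-i$ on the remaining $d-2i$ dimensions. The next answer consists of

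$$|Pe|^2\sim\operatorname{Beta}\Big(\frac{k-i}2,\frac{d-k-i}2\Big)$$

and an independent uniform direction whose law does not involve $k$.

Take $k=\lfloor d/2\rfloor$ and $\Delta=\lfloor d/(200m)\rfloor$. For $n\le cd$, all Beta parameters for ranks between $k$ and $k+\Delta$ are at least $d/8\ge1$. Changing the rank shifts them by $\pm\Delta/2$ and preserves their sum. The trigamma function is at most $2/t$ for $t\ge1$, so each answer contributes at most $4\Delta^2/d$ to the KL divergence between transcripts.

Let $\mathcal R$ be the log-likelihood ratio of rank $k$ to rank $k+\Delta$. Under rank $k$, its positive part has mean at most $4m\Delta^2/d+1$. By (2) at rank $k+\Delta$, we also have $\mathbb E_k[e^{-\mathcal R}\hat q/p_{k+\Delta}]\le1$. Two applications of Markov's inequality give, with probability at least $0.8$,

$$Y\ge0.45\,\Delta-10\big(4m\Delta^2/d+1\big)-\log10\ge\Delta/4-13 .$$

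For small enough $c$, Lemma C.1 yields a pair with $\Gamma\ge cd/n$. ∎
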